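# A Short Convergence Proof for a Class of Stationary Iterative Methods for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved that an equality constrained quadratic program can be solved by alternating one step of a matrix splitting with a sufficiently small multiplier update. The assumptions are that the constraint matrix has full row rank, the augmented (1,1)-block is positive definite, and the iteration matrix of the splitting has all eigenvalues other than 1 in the open unit disk. We give a short proof under the same assumptions. After a change of variables, two applications of the triangle inequality show that the iteration contracts a maximum norm. The eigenvalues of the coupled iteration need not be examined, and a single norm serves for all small step lengths, with an explicit contraction factor.

**Keywords.** Saddle point problem, matrix splitting, multiplier method, maximum norm, Q-linear convergence.

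## 1 Introduction

The problem of interest is the quadratic program

$$\min\ q(x):=\tfrac12 x^TAx-b^Tx \quad\text{s.t.}\quad Bx=c, \tag{1}$$

with a symmetric, possibly indefinite, $A\in\mathbb R^{n\times n}$ and with $B\in\mathbb R^{m\times n}$ of rank $m<n$. Fix $\alpha>0$ and put

$$H:=\alpha A+B^TB,\qquad f:=\alpha b+B^Tc.$$

With a scaled multiplier $y$, the stationarity conditions are $\alpha(Ax-b)=B^Ty$ and $Bx=c$. They are equivalent to the saddle point system

$$\begin{pmatrix}H&-B^T\\ B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\c\end{pmatrix}. \tag{2}$$

Zhang [10, Theorem 1] established the convergence of a large class of splitting methods for (2). This note reproves that theorem by a direct estimate of one iteration. Beyond elementary linear algebra, we use only the fact that the powers of a matrix with spectral radius less than one tend to zero.

### 1.1 Notation

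We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The extreme eigenvalues of a symmetric matrix $S$ are $\lambda_{\min}(S)$ and $\lambda_{\max}(S)$, and $S\succ0$ means that $S$ is symmetric positive definite. A sequence $z^k$ converges *Q-linearly* to $z^*$ if $N(z^{k+1}-z^*)\le\theta N(z^k-z^*)$ for some norm $N$, some $\theta<1$ and all $k$. The role of the norm is discussed in Section 5.

## 2 The {L,R}-Class of Iterative Methods

### 2.1 Splittings and iterations

Each splitting $H=L-R$ with $L$ nonsingular gives an iteration with step length $\tau>0$:

$$x^{k+1}=L^{-1}\left(Rx^k+B^Ty^k+f\right), \tag{3a}$$

$$y^{k+1}=y^k-\tau\left(Bx^{k+1}-c\right). \tag{3b}$$

Its fixed points are the solutions of (2), and we denote its iteration matrix by $M(\tau)$. The {L,R}-class of [10] consists of those iterations whose splitting satisfies Assumption A2 below. The choice $R=0$ gives the method of multipliers. Block Gauss-Seidel splittings give alternating direction methods with any number of blocks.

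### 2.2 Earlier proofs and related methods

The proof in [10] follows a dominant complex eigenpair of $M(\tau)$ through four lemmas. They show by continuity of the spectrum that the eigenvalue tends to 1 as $\tau\to0$, exclude the value 1 itself, derive an implicit equation for the eigenvalue, and test its modulus. A case distinction and estimates of Rayleigh quotients finish the argument. One could instead expand the multiple eigenvalue 1 of $M(0)$ to first order in $\tau$, but this relies on the perturbation theory of semisimple eigenvalues [5].

Iteration (3) can also be read as a stable system under integral feedback with a small gain. In this form, its convergence is an instance of a principle due to Davison [2], which Logemann and Townley [6] prove in discrete time by frequency domain analysis. In optimization, Hong and Luo [4] use error bounds to treat the multi-block alternating direction method with a small multiplier step, for a class of separable convex objectives.

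The arguments closest to ours are those of Simpson-Porco [8] and of Chen, Bullo and Dall'Anese [1], both written for nonlinear control systems. We borrow the standard two-time-scale change of variables, as used in [8], which measures the fast variable from its current equilibrium. Those proofs first estimate the fast and slow errors and then analyze how the estimates interact. This is done through a composite Lyapunov function and a $2\times2$ quadratic form in [8], and through the spectral radius of a $2\times2$ gain matrix in [1].

The proof below has no such second stage. We scale the norm of the fast error in advance, so that each estimate separately gives the final contraction factor. The tools are classical: the norm in Lemma 1 is the usual one adapted to a matrix (see [7]), and taking a weighted maximum over blocks is the idea behind block diagonal dominance [3, 9]. Our contribution is the short proof obtained by combining them.

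## 3 Convergence of the Whole Class

The assumptions are those of [10]:

**A1.** $H\succ0$.

**A2.** $\rho(L^{-1}R)\le1$, and $|\mu|<1$ for every $\mu\in\sigma(L^{-1}R)\setminus\{1\}$.

Define

$$T:=L^{-1}R,\qquad W:=H^{-1}B^T,\qquad S:=BW,\qquad s:=\lambda_{\min}(S).$$

By A1 and the full rank of $B$, we have $S\succ0$ and thus $s>0$. Eliminating $x$ from (2) leaves $Sy=c-BH^{-1}f$, so (2) has a unique solution $(x^*,y^*)$. The point $x^*$ is the unique minimizer of (1), because $q(x^*+z)-q(x^*)=z^THz/(2\alpha)$ whenever $Bz=0$.

**Theorem 1.** *Let $B$ have full row rank and let A1–A2 hold. There exist $\eta>0$ and a norm $N$ on $\mathbb R^n\times\mathbb R^m$ such that, for every $\tau\in(0,2\eta)$ and every initial point, the iterates (3) satisfy*

$$N(x^{k+1}-x^*,\,y^{k+1}-y^*)\le\left(1-\frac{\tau s}{2}\right)N(x^k-x^*,\,y^k-y^*),\qquad k\ge0. \tag{4}$$

*In particular, $(x^k,y^k)$ converges Q-linearly to $(x^*,y^*)$, and $\rho(M(\tau))<1$.*

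The last sentence is Zhang's theorem. The explicit factor in (4) and the independence of $N$ from $\tau$ are by-products of the proof.

## 4 A Norm and the Proof of Convergence

**Lemma 1.** *Under the assumptions of Theorem 1, there exist $r\in(0,1)$ and a norm $\|\cdot\|_*$ on $\mathbb R^n$ such that*

$$\|Te\|_*\le r\|e\|_*\quad\text{and}\quad\|BTe\|\le\frac s2\,\|e\|_*\qquad\text{for all } e\in\mathbb R^n. \tag{5}$$

*Proof.* The matrix $I-T=L^{-1}H$ is nonsingular, so $1\notin\sigma(T)$ and A2 gives $\rho(T)<1$. Choose $r\in(\rho(T),1)$ and $\beta>2\|BT\|/s$. The powers of $T/r$ tend to zero, so

$$\|e\|_*:=\beta\,\sup_{j\ge0}\|(T/r)^je\|$$

is finite and defines a norm. Shifting $j$ gives the first inequality. The term $j=0$ gives $\|e\|_*\ge\beta\|e\|$, and hence the second. $\square$

*Proof of Theorem 1.* Let $(u,v):=(x^k-x^*,\,y^k-y^*)$, and mark values at the next iteration by a superscript $+$. Put

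$$e:=u-Wv,\qquad N(u,v):=\max\{\|e\|_*,\ \|v\|\}.$$

This is a norm because $(u,v)\mapsto(e,v)$ is linear and invertible. Since $L^{-1}B^T=(I-T)W$, iteration (3) reads $u^+=Wv+Te$ and $v^+=v-\tau Bu^+$. Therefore

$$v^+=(I-\tau S)v-\tau BTe,\qquad e^+=Te+\tau W(Sv+BTe). \tag{6}$$

The vector $W(Sv+BTe)$ is a fixed linear function of $(u,v)$, so its $*$-norm is at most $C\,N(u,v)$ for some constant $C\ge 0$ independent of $\tau$. Also, $\|I-\tau S\|=1-\tau s$ for $0<\tau\le1/\lambda_{\max}(S)$. For such $\tau$, (5) and (6) give

$$
\begin{aligned}
\|v^+\|&\le(1-\tau s)\|v\|+\frac{\tau s}{2}\|e\|_*\le\left(1-\frac{\tau s}{2}\right)N(u,v),\\
\|e^+\|_*&\le(r+\tau C)\,N(u,v).
\end{aligned}
$$

Finally, $r+\tau C\le1-\tau s/2$ when $\tau\le(1-r)/(C+s/2)$. This proves (4) with

$$2\eta:=\min\left\{\frac1{\lambda_{\max}(S)},\ \frac{1-r}{C+s/2}\right\}. \tag{7}$$

As the initial error is arbitrary, $M(\tau)^k\to0$, and so $\rho(M(\tau))<1$. $\square$

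## 5 Remarks

Assumption A2 appears to allow the eigenvalue 1 for $L^{-1}R$. The first line of the proof of Lemma 1 shows that A1 rules this out, so no member of the class is lost by working with $\rho(T)<1$. As in [10], the step length interval depends on the splitting, and we do not claim that (7) is the largest possible bound.

In [10, Proposition 2], Q-linear convergence is identified with $\rho(M(\tau))<1$, that is, with contraction in a suitable norm. The Euclidean norm cannot be used in general. For example, take $\alpha=1$, $A=\operatorname{diag}(1,1,0)$, $B=(0,0,1)$, $b=0$ and $c=0$, so that $H=I$. Let

$$T=\begin{pmatrix}0&2&0\\ 1/8&0&0\\ 0&0&0\end{pmatrix},\qquad L=(I-T)^{-1},\qquad R=L-I.$$

Then $L^{-1}R=T$ and $\rho(T)=1/2$. Starting from $x^0=(0,1,0)^T$ and $y^0=0$, the iterates are $(T^kx^0,0)$ for every $\tau$, and the Euclidean error doubles at every other step.

Because $N$ does not depend on $\tau$, the step length may vary. If $\tau_k\in(0,2\eta)$ is used at iteration $k$, then (4) holds with the factor $1-\tau_ks/2$. The iterates therefore converge whenever $\sum_k\tau_k=\infty$.

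The proof also covers a variant noted in [10] and credited there to J. Yang, in which (3b) becomes $y^{k+1}=y^k-\tau D^{-1}(Bx^{k+1}-c)$ with $D\succ0$. In the variables $(u,D^{1/2}v)$, its error recursion is the one above, with $D^{-1/2}B$ in place of $B$ and with the same $H$, $L$ and $R$. Section 4 applies unchanged, since it uses $H\succ0$ but never the formula for $H$.
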